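\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\obs}{\mathcal I'}
\newcommand{\src}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Cert}{\mathrm{Cert}}
\title{The Cost of Catching Them All: Query Bounds for Locating Diffusion Sources in Erd\H os--R\'enyi Graphs with Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of a network must be read to locate the sources of a diffusion from a partial snapshot. We consider a constant number of sources in an Erd\H os--R\'enyi graph with $n$ nodes, whose mean degree lies between a large multiple of $\log n$ and $n^{o(1)}$. The diffusion has reached $n^{\tau+o(1)}$ nodes, each of which reports with probability $n^{-\beta+o(1)}$, where $0\le\beta<\tau<2/3$. We show that the optimal exponent of the running time, and of the number of adjacency lists read, is
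\[
\gamma=\min\left\{\tfrac{3\beta}{2},\ \max\left\{\tfrac{\tau}{2}+\tfrac{\beta}{4},\ \beta\right\}\right\}.
\]
Under the heterogeneous SIR model with infection probabilities bounded away from zero, an algorithm that knows $\tau$ and $\beta$ finds all sources in time $n^{\gamma+\epsilon}$ with high probability. Under the homogeneous independent cascade model with random sources, any adaptive algorithm that reads only $n^{\gamma-\epsilon}$ adjacency lists finds none of them with high probability, even with free access to all reports and unlimited computation.
\end{abstract}

\section{Introduction}

In source localization one is told that certain nodes of a network are infected and must name the nodes where the infection began. Often only a small fraction of the infected nodes are known. The network is also expensive to learn, since each contact list may require an interview or a request to a server.

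Zhu, Chen and Ying \cite{ZCY} proved that their Optimal-Jordan-Cover (OJC) algorithm recovers $m$ sources of a heterogeneous susceptible-infected-recovered (SIR) diffusion on the Erd\H os--R\'enyi (ER) graph from a partial snapshot. Their guarantee covers durations below $\frac23\log n/\log\mu$, where $\mu$ is the mean degree. We keep this range of durations and ask how far their results can be improved in three directions.

\begin{itemize}
\item \emph{Running time.} The time bound for OJC is exponential in $m$. For its faster heuristic variant, the bound is still at least the number of reports times the number of edges. We look for the smallest possible exponent.
\item \emph{Sparse reports.} The guarantee for OJC needs an infected node to have $\Omega(\log n)$ reporting neighbors on average. We allow polynomially small reporting probabilities, for which most infected nodes have no reporting neighbor.
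\item \emph{Limits before saturation.} The impossibility result of \cite{ZCY} applies once the whole network is infected. We prove a lower bound in the regime where the sources are identifiable.
\end{itemize}

Let $t$ be the duration and $N=\mu^t=n^{\tau+o(1)}$, and let the reporting probabilities be $\theta=n^{-\beta+o(1)}$. Assume that $0\le\beta<\tau<2/3$, that $m$ and the lower bound $q$ on the infection probabilities are constants, and that $(100/q)\log n\le\mu=n^{o(1)}$. Define $\gamma$ as follows.
\begin{center}
\begin{tabular}{c|c|c}
range of $\beta$ & $\gamma$ & $n^\gamma$, up to a factor $n^{o(1)}$\\ \hline
$0\le\beta\le 2\tau/5$ & $3\beta/2$ & $\theta^{-3/2}$\\
$2\tau/5\le\beta\le 2\tau/3$ & $\tau/2+\beta/4$ & $N^{1/2}\theta^{-1/4}$\\
$2\tau/3\le\beta<\tau$ & $\beta$ & $\theta^{-1}$
\end{tabular}
\end{center}
Under these assumptions we prove the following for every $\epsilon>0$.

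\begin{itemize}
\item[(1)] An algorithm called Pair-and-Climb (PC) returns exactly the set of sources in time $n^{\gamma+\epsilon}$ with high probability (Theorems \ref{thm:time} and \ref{thm:detect}). This holds for the heterogeneous SIR model and any placement of the sources. PC uses $\tau$ and $\beta$, but not the exact value of $t$. The reporting condition of \cite{ZCY} forces $\beta=0$, and there the time is $n^\epsilon$.
\item[(2)] The exponent cannot be lowered (Theorem \ref{thm:lower}). For the homogeneous independent cascade (IC) model with uniformly random sources, any algorithm that reads at most $n^{\gamma-\epsilon}$ adjacency lists has a detection rate tending to zero. No complexity assumption is used.
\end{itemize}

\subsection{Related Work}

Shah and Zaman \cite{SZ} began the rigorous study of source detection, and Zhu and Ying \cite{ZY1} introduced the Jordan infection center. Their guarantees, like those of Berenbrink et al.\ \cite{BHKKR} for the IC model, are for trees. The ER graph was treated in \cite{ZY2} for one source and a complete snapshot, and then in \cite{ZCY}. All of these papers take the network as known.

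\'Odor et al.\ \cite{OVNT} proposed charging for contact queries. They analyzed local search rules that use symptom onset times, which a snapshot does not provide. Lecomte, \'Odor and Thiran \cite{LOT} bounded the number of infection-time queries needed on a known path. We know of no earlier matching bounds on the number of network queries needed with a partial snapshot.

The closest lower bound is due to Alon et al.\ \cite{AGJL}: connecting two given nodes of an ER graph takes $\Omega(\sqrt n/\mu)$ neighborhood queries. That proof, like the birthday arguments of Goldreich and Ron \cite{GR}, shows that separate explorations do not meet. In our problem with $\beta\le2\tau/3$, an algorithm within the budget can make explorations from different reports meet polynomially often. We therefore have to bound what these meetings reveal.

Several ingredients are borrowed. The certificate used by PC iterates the neighbor-counting rule in the candidate selection of \cite{ZCY}. Counting edges outside a breadth-first tree follows \cite{ZY2,ZCY}. We also use bidirectional search \cite{Pohl}, live edges \cite{KKT} and the switching method of counting (see \cite{Wor}).

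\section{Problem Formulation}

Let $g$ be the ER graph with $n$ nodes and wiring probability $p$, and put $\mu=np$. Write $d$ for hop-distance and $B(v,r)$ for the ball of radius $r$ around a node or set $v$.

A set $\src$ of $m$ sources is infected at time $0$. In every later slot, each node $u$ that was infected earlier and has not recovered infects each susceptible neighbor $v$ with probability $q_{uv}$, and then recovers with probability $r_u$. All trials are independent. The homogeneous IC model is the case $q_{uv}\equiv q$, $r_u\equiv1$. As in \cite{ZCY}, recovered nodes count as infected. At time $t$ each infected node $v$ reports independently with probability $\theta_v$. The reporting nodes are called \emph{reports} and form the set $\obs$. All infected nodes lie in $\cB=B(\src,t)$.

Throughout the paper we assume:
\begin{itemize}
\item[(a1)] $m$ and $q\in(0,1]$ are constants, $q_{uv}\ge q$, $q\mu\ge100\log n$ and $\mu=n^{o(1)}$;
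\item[(a2)] $N:=\mu^t=n^{\tau+o(1)}$ for a constant $0<\tau<2/3$;
\item[(a3)] $\theta_v=n^{-\beta+o(1)}$ uniformly in $v$, for a constant $0\le\beta<\tau$.
\end{itemize}
For $\beta>\tau$ there would be no reports at all with high probability (w.h.p.).

The input consists of one sorted adjacency list per node, a list of $\obs$, and an array indicating membership in $\obs$. Time is counted in word operations. In the lower bound we charge only for \emph{queries}, each of which returns one whole adjacency list. A lower bound on queries is thus also a lower bound on time.

We write $f\lesssim f'$ for $f\le n^{o(1)}f'$, uniformly in all nodes, levels and histories involved. Since $\log n/\log\mu=o(\log n)$, this notation absorbs fixed powers of $\mu$ and $\log n$, as well as $c^{\log n/\log\mu}$ for any constant $c$. We always take $n$ large.

\begin{lemma}\label{lem:graph}
Let $A$ be the adjacency matrix of $g$ and $J$ the all-ones matrix. For an absolute constant $C$, the following events hold w.h.p.
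\begin{itemize}
\item[$E_1$:] All degrees lie in $[\mu/2,2\mu]$.
\item[$E_2$:] $\|A-pJ\|\le C\sqrt\mu$.
\item[$E_3$:] Whenever $d(z,v)\le t+1$, at most $6$ neighbors $u$ of $v$ satisfy $d(z,u)\le d(z,v)$.
\end{itemize}
\end{lemma}

\begin{proof}
$E_1$ follows from the Chernoff bound. By \cite[Theorem 5.2]{LR}, if $np\ge\log n$ then $\|A-\E A\|=O(\sqrt{np})$ with probability at least $1-1/n$. This gives $E_2$.

For $E_3$, fix $z\ne v$. The neighbors in question lie in the ball of radius $t+1$ around $z$ in $g-v$. This ball is independent of the edges at $v$, and on $E_1$ it has at most $n^{2/3}$ nodes. Seven edges from $v$ into such a set have probability at most $(pn^{2/3})^7=o(n^{-2})$.
\end{proof}

Applying $E_3$ to each member of a set $\mathcal W$ of at most $m$ nodes gives
\begin{equation}\label{eq:back}
d(v,\mathcal W)\le t\quad\Longrightarrow\quad\text{at most $6m$ neighbors $u$ of $v$ have } d(u,\mathcal W)\le d(v,\mathcal W).
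\end{equation}

\section{Algorithms}

PC is given $n,\mu,m,q,\tau,\beta$ and a constant $0<\epsilon<\min\{1/12,(\tau-\beta)/2\}$. Put
\[
\eta=\max\{\beta/2,\ 2\beta-\tau\},\qquad \alpha=\beta+\eta-\gamma .
\]
In the three ranges of $\beta$, the value of $\alpha$ is $0$, $5\beta/4-\tau/2$ and $2\beta-\tau$ respectively. Hence
\begin{equation}\label{eq:par}
0\le\alpha\le\eta\le\beta\le2\eta,\qquad \tau+\beta-\eta\le\tfrac{4\tau}3<1,\qquad \tau-\beta+\alpha=\gamma\ \text{ if }\alpha>0 .
\end{equation}
Let $\langle x\rangle=\lceil x\log n/\log\mu\rceil$, so that $\mu^{\langle x\rangle}=n^{x+o(1)}$. Set
\[
a=\langle\alpha\rangle,\qquad h=\langle\eta+\epsilon\rangle,\qquad L=\langle\beta+\epsilon\rangle,\qquad \sigma=\min\{1,n^{2\beta-\tau-\eta+\epsilon}\},
\]
\[
\Delta=\lfloor q\mu/(30m)\rfloor,\qquad Y=6m+2,\qquad b=\lceil32Y/q\rceil .
\]
Then $a<h\le L<t$. The following subroutine tries to certify that $d(v,\src)\le t-k$.

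\medskip\noindent{\bf The Certificate $\Cert(v,k)$}
\begin{itemize}
\item If $k=L$, accept exactly when at least $\Delta$ neighbors of $v$ each lie on a shortest path from $v$ to some report at distance $L$ from $v$.
\item If $k>L$, choose $b$ distinct neighbors of $v$ uniformly at random and run $\Cert(\cdot,k-1)$ independently on each. Accept exactly when at least $Y$ of these runs accept.
\end{itemize}

\noindent{\bf The Pair-and-Climb (PC) Algorithm}
\begin{itemize}
\item {\bf Step 1: Table.} If $a>0$, run a breadth-first search (BFS) of depth $a$ from every report. Store at each node the reports that reach it, with their distances. If $a=0$, the membership array serves as the table.
\item {\bf Step 2: Pairs.} Sample each report independently with probability $\sigma$, using geometric skips through the list. Let $\mathcal M$ be the set of nodes that are within distance $h$ of a sampled report and of at least one other report. Put $\cK_L=B(\mathcal M,L-h)$.
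\item {\bf Step 3: Climbing.} For $k=L,\dots,\langle1\rangle$, build $\cK_{k+1}$ as follows. For each $v\in\cK_k$, run $\Cert(u,k+1)$ independently $\lceil\log^2n\rceil$ times on each neighbor $u$ of $v$. If fewer than $Y$ neighbors of $v$ are accepted at least once, add the accepted ones to $\cK_{k+1}$. Return the last nonempty set $\cK_k$.
\end{itemize}

\begin{thm}\label{thm:time}
Under (a1)--(a3), w.h.p.\ PC runs in time $n^{\gamma+5\epsilon+o(1)}$.
\end{thm}

\begin{proof}
Fix a graph satisfying $E_1$--$E_3$. W.h.p.\ there are $\lesssim n^{\tau-\beta}$ reports, of which $\lesssim n^{\beta-\eta+\epsilon}$ are sampled. By the Chernoff bound, w.h.p.\ every ball of radius $L$ contains $\lesssim n^\epsilon$ reports. By \eqref{eq:par}, Step 1 costs $\lesssim n^\gamma$.

For $a\le k\le L$, we can list the reports in $B(v,k)$ with their distances from $v$ by running a BFS of depth $k-a$ and reading the table. This costs $\lesssim\mu^{k-a}n^\epsilon$. Doing so with $k=h$ at every node within distance $h$ of a sampled report finds $\mathcal M$ in time
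\[
\lesssim n^{\beta-\eta+\epsilon}\,\mu^{2h-a}\,n^\epsilon\lesssim n^{\gamma+4\epsilon}.
\]

Next we bound $|\mathcal M|$. Let $f$ be the indicator vector of $\cB$. By $E_1$ and $E_2$,
\[
\|A^jf\|\le C\sqrt\mu\,\|A^{j-1}f\|+p\sqrt n\,(2\mu)^{j-1}|\cB| ,
\]
so $\|A^jf\|\lesssim\sqrt{\mu^jN}+\mu^jN/\sqrt n$ for $j\le h$. Since $|B(c,h)\cap\cB|\le\sum_{j\le h}(A^jf)(c)$,
\[
\E|\mathcal M|\lesssim\sigma n^{-2\beta}\sum_c|B(c,h)\cap\cB|^2\lesssim\sigma n^{-2\beta}N\mu^h\Bigl(1+\frac{N\mu^h}{n}\Bigr)\lesssim n^{2\eta-\beta+3\epsilon},
\]
where the last step uses \eqref{eq:par}. Thus w.h.p.\ $\cK_L$ has size, and is computed in time, $\lesssim n^{\eta+3\epsilon}$.

We have $|\cK_{k+1}|\le Y|\cK_k|$, and $\Cert(\cdot,k)$ makes $b^{k-L}\lesssim1$ calls to $\Cert(\cdot,L)$. Each of these calls lists the reports near a node and near its neighbors, at cost $\lesssim n^{\beta-\alpha+2\epsilon}$. Step 3 therefore costs $\lesssim n^{\eta+\beta-\alpha+5\epsilon}=n^{\gamma+5\epsilon}$.
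\end{proof}

\section{Asymptotic Analysis}

We first show that PC is correct, and then that no algorithm has a smaller exponent.

\subsection{Asymptotic perfect detection on the ER random graph}

\begin{thm}\label{thm:detect}
Under (a1)--(a3), w.h.p.\ PC returns exactly $\src$. Here and in Theorem \ref{thm:time}, the set $\src$ and the parameters $q_{uv},r_v,\theta_v$ may depend on $g$.
\end{thm}

\begin{proof}
Sample in advance the outcome of the first attempt along every arc $(u,v)$, and call the arc \emph{live} if that attempt succeeds. If $u$ is infected by time $j$ and $(u,v)$ is live, then $v$ is infected by time $j+1$. Let $E_4$ be the event that every node has at least $q\mu/4$ live outgoing arcs. It holds w.h.p.\ by $E_1$ and the Chernoff bound. Appendix \ref{app:cert} proves the next two lemmas.

\begin{lemma}\label{lem:trees}
On $E_1\cap E_3\cap E_4$, the members of any set $\mathcal W$ of at most $m$ nodes are the roots of disjoint complete $\Delta$-ary trees of depth $t$, made of live arcs, in which every node of depth $j$ is at distance $j$ from $\mathcal W$.
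\end{lemma}

\begin{lemma}\label{lem:cert}
W.h.p.\ the instance has the following properties for all $v$ and all $k\ge L$.
\begin{itemize}
\item[(i)] If $d(v,\src)>t-k$, then $\Cert(v,k)$ always rejects.
\item[(ii)] If $v$ is infected by time $t-k$, then $\Cert(v,k)$ accepts with probability at least $1/2$.
\end{itemize}
\end{lemma}

Take the trees of Lemma \ref{lem:trees} for $\mathcal W=\src$, and fix a source $s$. For each node $c$ of depth $t-h$ in the tree of $s$, split the $\Delta^h\gtrsim\mu^h$ leaves below $c$ into two nearly equal halves. All these leaves are infected. If the first half contains a sampled report and the second contains a report, then $c\in\mathcal M$.

Given the diffusion, these events are independent for different $c$. Each has probability $\gtrsim\min\{1,\sigma x\}\min\{1,x\}$, where $x=n^{-\beta}\mu^h$. The expected number that occur is
\[
\gtrsim\min\{N\mu^{-h},\ \sigma n^{-\beta}N,\ \sigma n^{-2\beta}N\mu^h\}\gtrsim n^\epsilon .
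\]
So w.h.p.\ some such $c$ lies in $\mathcal M$. For $L\le k\le t$, let $v_k$ be its ancestor of depth $t-k$. Then $v_L\in\cK_L$.

Suppose that $v_k\in\cK_k$ with $k<t$. By Lemma \ref{lem:cert}(i), every accepted neighbor of $v_k$ is closer to $\src$ than $v_k$ is. By \eqref{eq:back} there are fewer than $Y$ such neighbors. By Lemma \ref{lem:cert}(ii), $v_{k+1}$ is accepted except with probability $2^{-\log^2n}$. Hence w.h.p.\ $s=v_t\in\cK_t$ for every source $s$. Finally, Lemma \ref{lem:cert}(i) gives $\cK_t\subseteq\src$ and $\cK_{t+1}=\emptyset$.
\end{proof}

Here is an informal account of the three ranges. A node can be certified once it has about $\mu^L\approx1/\theta$ descendants. Climbing from such a node is cheap, so the difficulty is to find one. A fraction $\theta\mu^h$ of the reports share an ancestor $h$ steps back with another report. Checking one report costs $\mu^{2h}$, so finding one such pair costs $\mu^h/\theta$. The pair leaves $\mu^{L-h}$ guesses for a certifiable ancestor, each costing $1/\theta$ to test. The two costs balance at $\theta^{-3/2}$.

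In the second range this budget exceeds the number of reports, and it pays to explore around all of them in advance. In the third range, the cost is dominated by finding any pair at all.

\subsection{Impossibility results}

\begin{thm}\label{thm:lower}
Assume (a1)--(a3) with $\beta>0$. Let the diffusion be homogeneous IC, let $\theta_v\equiv\theta$, and let $\src$ be a uniformly random set of $m$ nodes, independent of $g$. Fix $\epsilon>0$. Consider any randomized adaptive algorithm that is given $\obs$ and all parameters, makes at most $n^{\gamma-\epsilon}$ queries, and outputs $m$ nodes. The probability that its output contains a source tends to zero.
\end{thm}

For $\beta=0$ we have $\gamma=0$, so no lower bound on the exponent is needed.

\begin{proof}
We give each infected node a weight that grows toward the sources, where it equals one. We then show that every node the algorithm touches has small weight.

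\medskip\noindent{\bf Reductions.}
In the IC model, the infected set can be generated as the ball of radius $t$ around $\src$ in a subgraph $g_q$ that keeps each edge independently with probability $q$. The graph $g_q$ is ER with mean degree $q\mu$. We may generate $g$ as the union of $g_q$ and an independent ER graph, which the algorithm can simulate by itself. Since $(q\mu)^t=n^{\tau+o(1)}$, we may assume that $q=1$. The infected set is then $\cB$.

We may also assume that the algorithm is deterministic, never repeats a query, and queries its output nodes. It then makes at most $Q=\lceil n^{\gamma-\epsilon}\rceil+m$ queries.

\medskip\noindent{\bf Parameters.}
\emph{Case A} is $\beta\le2\tau/3$ and \emph{Case B} is $\beta>2\tau/3$. Decreasing $\epsilon$ only strengthens the claim. So assume that $\epsilon<\gamma$, and in Case B that $\epsilon<2\beta-\tau$. Put
\[
\delta=\frac{\epsilon}{20},\qquad K=\theta N,\qquad P=n^{\min\{\beta/2,\,\tau-\beta\}},\qquad w=\sqrt{\frac{PQ}{N}},\qquad W=\sqrt{\frac{n^{\tau-\gamma}}{P}} .
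\]
Both $K$ and $Q$ are polynomially smaller than $N$, and $N^{3/2}\le n$. Moreover,
\begin{gather}
W\ge1,\qquad wW=n^{-10\delta+o(1)},\qquad K(K+Q)/N\lesssim W^2;\label{eq:wW}\\
\text{in Case A, }\ Q(K+Q)\lesssim NP\lesssim n^{8/9};\qquad\text{in Case B, }\ K(K+Q)/N\lesssim w^2.\label{eq:cases}
\end{gather}
In Case A these follow from $\gamma+\max\{\gamma,\tau-\beta\}=\tau+\beta/2$ and $\gamma\le\tau-\beta/2$. In Case B they follow from $W=1$, $K\le Q$ and $K\lesssim P$.

\medskip\noindent{\bf Notation.}
\begin{itemize}
\item The \emph{level} of $v$ is $\lambda(v)=\min\{d(v,\src),t+1\}$, and $n_j$ is the number of nodes of level $j$. The \emph{weight} of $v$ is $\psi(v)=\mu^{-\lambda(v)/2}$ if $v\in\cB$, and $0$ otherwise. The weight of a set is the sum of the weights of its nodes.
\item Each infected non-source chooses a \emph{parent} independently and uniformly among its neighbors on the previous level. The edges to parents are \emph{tree edges}. They form a forest, whose distance is written $d_T$.
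\item A query consists of two \emph{moves}. A node is first \emph{named}, and then \emph{opened}, which reveals its neighbors. A node is \emph{touched} if it has been named or is adjacent to an opened node. It is \emph{seen} if it is touched or is a report.
\item $F$ is the graph of revealed edges, with distance $d_F$. The \emph{transcript} $\cF$ consists of $\obs$ and the moves and answers so far. It is \emph{admissible} if its answers agree with some graph satisfying $E_1$--$E_3$. In that case $F$ has degrees at most $2\mu$, and at most $(2\mu+1)Q$ nodes are touched.
\item A \emph{cluster} is a component of the graph formed by the seen infected nodes and the tree edges of $F$. Its \emph{class} is the number of reports it contains. The algorithm is not told the levels or the clusters.
\end{itemize}

For a vector $X=(X_0,\dots,X_{t+1})$, put $\bar\pi_j(X)=(1-p)^{X_0+\dots+X_{j-2}}$, with $\bar\pi_1=1$. Define a probability distribution on $\{1,\dots,t+1\}$ by
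\[
\pi_j(X)=\bar\pi_j(X)-\bar\pi_{j+1}(X)\quad(j\le t),\qquad\pi_{t+1}(X)=\bar\pi_{t+1}(X).
\]
The next three lemmas are proved in Appendix \ref{app:basic}.

\begin{lemma}\label{lem:levels}
The following events hold w.h.p.
\begin{itemize}
\item[$E_5$:] For $1\le j\le t$, $\ \mu^j/2\le n_j\le2m\mu^j$ and $|n_j-n\pi_j(n_0,\dots,n_{t+1})|\le\mu^{j/2}\log n$.
\item[$E_6$:] No source reports, and $\sum_{x\in\obs}\mu^{t-\lambda(x)}\le K\log^2n$. In particular $|\obs|\le K\log^2n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:fresh}
Let $\cF$ be admissible, let $u$ be untouched, and let $0\le j\le t$. Then $\Pr(E_5,E_6,\lambda(u)=j\mid\cF)$ is $\lesssim\mu^{j-t}$ if $u\in\obs$, and $\lesssim\mu^j/n$ otherwise.
\end{lemma}

\begin{lemma}\label{lem:hazard}
Condition on $\cF$, on all levels, and on which edges of $F$ are tree edges. Suppose that each level $j\le t$ has at least $\mu^j/4$ unopened nodes. Let $u,v,v'$ be distinct unopened nodes. Then $uv$ is a tree edge with probability $\lesssim\psi(u)\psi(v)$, and a non-tree edge with probability at most $p$. Both $uv$ and $uv'$ are tree edges with probability $\lesssim\psi(u)^2\psi(v)\psi(v')$.
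\end{lemma}

The main lemma, proved in Appendix \ref{app:post}, limits what the entire transcript can reveal about the level of a node.

\begin{lemma}\label{lem:post}
Let $\cF$ be admissible, let $v$ be seen, and let $j\le t$. Let $\cE$ be the event that all of the following hold: $E_5$ and $E_6$ occur; no source is seen; the seen nodes have total weight at most $n^{3\delta}W$; $\lambda(v)=j$; and the cluster $\cC$ of $v$ has weight at most $n^{3\delta}w$. Then:
\begin{itemize}
\item[(i)] $\Pr(\cE,\ \cC\cap\obs=\emptyset\mid\cF)\lesssim\mu^j/n$.
\item[(ii)] For every seen node $c$ and integer $\rho\ge0$ with $\mu^\rho\le n^{3\delta}P$,
\[
\Pr\bigl(\cE,\ d_F(c,x)\le\rho\text{ for all }x\in\cC\cap\obs\mid\cF\bigr)\lesssim\mu^{j+\rho-t}.
\]
\end{itemize}
\end{lemma}

\noindent{\bf Spans.}
Assume that the transcript is admissible, and let $u$ lie in a cluster $\cC$ of class at least one. Let $\hat u\in\cC$ be the lowest common ancestor of $u$ and the reports of $\cC$. The \emph{span} of $u$ is $\varphi(u)=\mu^{t-\lambda(\hat u)}$. We claim that
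\begin{equation}\label{eq:cluster}
\psi(\cC)^2\lesssim\frac1N\sum_{u\in\cC}\varphi(u).
\end{equation}
To see this, group the nodes by $i=\lambda(\hat u)$ and $j=\lambda(u)$. All the nodes $\hat u$ lie on one ancestral line, so a group consists of $k\le(2\mu)^{j-i}$ descendants of a single node. Its squared weight is $k^2\mu^{-j}\lesssim k\mu^{-i}$, which is the sum of its spans divided by $N$. There are at most $(t+1)^2$ groups, so \eqref{eq:cluster} follows.

If $\cC$ has a single report $x$, then $d_T(x,u)\le t+\lambda(u)-2\lambda(\hat u)$. Hence
\begin{equation}\label{eq:single}
\psi(u)\,\mu^{d_T(x,u)/2}\le\varphi(u)/\sqrt N,\qquad\psi(u)^2\le\varphi(u)/N .
\end{equation}

\noindent{\bf Legal openings.}
When $u$ is opened, a \emph{collision} is an edge from $u$ to an unopened node that was already seen. In Case A, an opening is \emph{legal} if it has no collision, or if its only collision is a tree edge joining two clusters of class one. We call the latter a \emph{pairing}. In Case B, an opening is \emph{legal} if none of its collisions is a tree edge. As long as all openings are legal, induction gives the following facts.
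\begin{itemize}
\item Apart from pairings, a node joins a cluster only at the moment it is first seen. All classes are $0$, $1$ or $2$, and class two does not occur in Case B.
\item The \emph{discovery path} of $u$ goes from $u$ to the node whose opening first made $u$ seen, and continues in the same way for as long as possible. The transcript determines this path. If $u$ has class one, it is the tree path from $u$ to the report of its cluster.
\item In Case A, each component of $F$ is a tree whose reports all lie in one cluster. So the transcript shows the two reports $x,x'$ of each pairing, its \emph{radius} $\rho=\lceil d_F(x,x')/2\rceil$, and a middle node $c$ within $F$-distance $\rho$ of both.
\end{itemize}
We give clusters of class one the radius $\rho=0$.

\medskip\noindent{\bf Counters.}
A node is \emph{charged} at the move that first touches it. In Case A it is charged once more if its component of $F$ later passes from one report to two. The charges are determined by the transcript, and there are $\lesssim Q$ of them while it is admissible. We keep three counters, using the clusters as they stand after the move.
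\begin{itemize}
\item $\Sigma_0$ increases by $\psi(u)$ when a charged node $u$ has class zero.
\item $\Sigma_1$ increases by $\varphi(u)\mu^{-\rho}$ when a charged node $u$ lies in a cluster of class one or two and radius $\rho$.
\item $\Sigma_2$ increases by $\mu^\rho$ at a pairing of radius $\rho$.
\end{itemize}
If $E_5\cap E_6$ fails, we stop before the first move. Otherwise we test for the following failures after each move, in this order, and stop at the first one:
\begin{itemize}
\item[(f1)] the transcript is not admissible;
\item[(f2)] the move is an illegal opening;
\item[(f3)] $\Sigma_2>n^{3\delta}P$;
\item[(f4)] $\Sigma_0>n^\delta w$ or $\Sigma_1>n^\delta Q$.
\end{itemize}
Each counter is updated just before its own test, and nothing is updated after we stop. A state reached without stopping is \emph{regular}.

\medskip\noindent{\bf Weights in a regular state.}
The only untouched nodes in clusters are reports that form singleton clusters. By $E_6$, the spans of all nodes of class one therefore sum to at most
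\begin{equation}\label{eq:spans}
\Sigma_1+K\log^2n\lesssim n^\delta(K+Q).
\end{equation}
Using \eqref{eq:wW}--\eqref{eq:cluster} and the Cauchy--Schwarz inequality over clusters, we obtain these bounds.
\begin{itemize}
\item Class zero has total weight $\Sigma_0\le n^\delta w$.
\item Class one has total weight $\lesssim\sqrt{|\obs|\,n^\delta(K+Q)/N}$. This is $\lesssim n^\delta W$, and in Case B it is $\lesssim n^\delta w$.
\item A single cluster of class one that contains a touched node has weight $\lesssim\sqrt{\Sigma_1/N}\le n^\delta w$.
\item Class two has total weight $\lesssim\sqrt{\Sigma_2\Sigma_1/N}\le n^{2\delta}w$.
\end{itemize}
In particular,
\begin{equation}\label{eq:regular}
\psi(\text{seen nodes})\lesssim n^{2\delta}W,\qquad\psi(\cC)\lesssim n^{2\delta}w\ \text{ for every cluster $\cC$ with a touched node.}
\end{equation}
A source has weight one, so \emph{no source is touched in a regular state}. It remains to show that each failure has probability $o(1)$. For (f1) this is Lemma \ref{lem:graph}.

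We first check that Lemmas \ref{lem:hazard} and \ref{lem:post} apply. If a level $j\le t$ contains an opened node, then $\mu^{-j/2}\lesssim n^{2\delta}w$ by \eqref{eq:regular}. The number of seen nodes on that level is then
\[
\lesssim n^{2\delta}W\mu^{j/2}\lesssim n^{4\delta}wW\mu^j\lesssim n^{-6\delta}\mu^j.
\]
So Lemma \ref{lem:hazard} applies in every regular state.

Now open a node $u$ from a regular state, and suppose that (f1) does not occur. Each of its at most $2\mu$ neighbors has weight at most $\sqrt\mu\,\psi(u)+N^{-1/2}\lesssim n^{2\delta}w$. Each new cluster with a touched node is a union of at most $2\mu+1$ pieces, each of which is such a neighbor or an old cluster with a touched node. Thus \eqref{eq:regular} persists with an extra factor $n^{o(1)}$, and no source is seen. The weight conditions of Lemma \ref{lem:post} therefore hold right after the move, whether or not (f4) then occurs.

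\medskip\noindent{\bf Failure (f4).}
Condition on the transcript just after a move, and consider a node $u$ charged at that move. We claim that its expected contribution is $\lesssim\sqrt N/n$ to $\Sigma_0$ and $\lesssim1$ to $\Sigma_1$. If the move names $u$, then $u$ was untouched and, if infected, forms a singleton cluster. The claim then follows from Lemma \ref{lem:fresh}.

Suppose that the move is an opening. A contribution is made only if the previous state was regular and (f1)--(f3) do not occur. By Lemma \ref{lem:post}(i), the expected contribution to $\Sigma_0$ is $\lesssim\sum_{j\le t}\mu^{-j/2}\mu^j/n\lesssim\sqrt N/n$.

If $u$ has class one, then $\hat u$ lies on its discovery path. We take $c$ to be the end of that path, and $\rho=0$. If $u$ has class two, then $\hat u$ lies on one of the two $F$-paths from $u$ to the reports of its component. We take $c$ and $\rho$ from the pairing, and $\mu^\rho\le n^{3\delta}P$ because (f3) has not occurred. In both cases the paths are tree paths, so they have at most $2t+1$ nodes. The transcript therefore determines $c$, $\rho$ and $O(t)$ candidates for $\hat u$. Applying Lemma \ref{lem:post}(ii) to each candidate bounds the expected contribution to $\Sigma_1$ by
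\[
\lesssim\sum_{j\le t}\mu^{t-j-\rho}\,\mu^{j+\rho-t}\lesssim1 .
\]

Summing over all charges, the final values satisfy $\E\Sigma_1\lesssim Q$ and $\E\Sigma_0\lesssim Q\sqrt N/n\le\sqrt{Q/N}\le w$. Here we used $Q\le N$ and $N^{3/2}\le n$. By Markov's inequality, (f4) has probability $o(1)$.

\medskip\noindent{\bf Failure (f3).}
This concerns Case A only. Open a node $u$ of class one, whose cluster has report $x$. A pairing through an edge $uv$, where the cluster of $v$ has report $x'$, has radius $\rho\le1+(d_T(x,u)+d_T(x',v))/2$. By Lemma \ref{lem:hazard}, \eqref{eq:single} and \eqref{eq:spans}, the expected increase of $\Sigma_2$ is
\[
\lesssim\sum_{v\text{ of class one}}\frac{\varphi(u)\varphi(v)}{N}\lesssim\varphi(u)\,\frac{n^\delta(K+Q)}{N}.
\]
Each such $u$ has already contributed $\varphi(u)$ to $\Sigma_1$, so these spans sum to at most $n^\delta Q$. Hence $\E\Sigma_2\lesssim n^{2\delta}Q(K+Q)/N\lesssim n^{2\delta}P$ by \eqref{eq:cases}. So (f3) has probability $o(1)$.

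\medskip\noindent{\bf Failure (f2).}
In Case A, call a node \emph{rare} if it has class zero or two. In Case B, call every seen infected node rare. Rare nodes stay rare, and in a regular state their total weight is $\lesssim n^{2\delta}w$. We sum the bounds of Lemma \ref{lem:hazard} over all openings made from regular states.
\begin{itemize}
\item A collision that is a tree edge with a rare endpoint has probability $\lesssim n^{2\delta}w\cdot n^{2\delta}W\lesssim n^{-6\delta}$.
\item In Case A, a collision that is not a tree edge has probability $\lesssim pQ(K+Q)\lesssim n^{-1/9}$.
\item In Case A, two tree collisions at a single opening of a node of class one have probability
\[
\lesssim(n^{2\delta}W)^2\sum_u\psi(u)^2\le n^{5\delta}W^2Q/N\le n^{5\delta}(wW)^2\lesssim n^{-15\delta}.
\]
Here $u$ runs over the nodes that have class one when opened, and we used \eqref{eq:single}.
\end{itemize}
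These cover all illegal openings. So w.h.p.\ the run stays regular to the end, and the algorithm never touches a source.
\end{proof}

The theorem also shows the value of being able to look up a node's status. Suppose that, in the same model, the algorithm has no snapshot and can only draw uniformly random infected nodes without replacement. Then $n^{3\tau/5-\epsilon}$ draws and queries find a source with probability $o(1)$. Indeed, for $\beta=2\tau/5$ we have $\gamma=3\tau/5$, and w.h.p.\ $|\obs|=n^{3\tau/5+o(1)}$, so a random ordering of $\obs$ supplies the draws.

\section{Conclusions}

Under (a1)--(a3), which include the range of durations studied in \cite{ZCY}, the optimal exponent for locating the sources is $\gamma$. It does not depend on the constant $m$, and its form changes when the reporting probability passes $N^{-2/5}$ and $N^{-2/3}$. The upper bound holds for the heterogeneous SIR model. The lower bound holds for its homogeneous IC special case, and so for every algorithm that handles the general model.

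The results concern exponents only. The $n^{o(1)}$ factors in PC are large, and we make no claim about its speed on networks of moderate size. The optimal exponent for $\tau\ge2/3$, and for bounded mean degree, remains open.

\appendix

\section{Proof of Lemmas \ref{lem:trees} and \ref{lem:cert}}\label{app:cert}

\begin{proof}[Proof of Lemma \ref{lem:trees}]
Let $j<t$. By \eqref{eq:back} and $E_4$, each node at distance $j$ from $\mathcal W$ has at least $q\mu/4-6m\ge6m\Delta$ live arcs to nodes at distance $j+1$. Each node at distance $j+1$ receives at most $6m$ of these arcs. By Hall's theorem, the nodes at distance $j$ can be assigned disjoint sets of $\Delta$ children each.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
\emph{Part (ii) for $k=L$.} Apply Lemma \ref{lem:trees} to $\{v\}$. Each of the $\Delta$ children of $v$ has $\Delta^{L-1}$ descendants at distance $L$ from $v$, and these are all infected. The probability that none of them reports is at most $\exp(-n^{\epsilon-o(1)})$. A union bound over $v$ and its children finishes this case.

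\medskip
\emph{Part (i) for $k=L$.} Fix a set $\src$ of size $m$ and a node $v$. Run a BFS of depth $t$ from $\src$, examining only pairs between the current node and undiscovered nodes. This gives a forest $T$ spanning $\cB$. Every edge outside $T$ is an unexamined pair, and these pairs are still independent.

Call an ordered pair $(u,u')$ a \emph{$j$-entry} if $uu'$ is an edge outside $T$, $u'\in\cB$, $d(v,u)=j$ and $d(v,u')=j+1$. Condition on the BFS and on all pairs meeting $B(v,j-1)$. The number of $j$-entries is then dominated by a binomial variable with mean $p|B(v,j)||\cB|$. On $E_1$ this mean is at most $\mu^jn^{-1/3}$ for $j<L$.

A binomial variable with mean $\nu$ is at least $i$ with probability at most $(e\nu/i)^i$. Let $C_1=6(m+2)$. The probability that $E_1$ holds and there are more than $\max\{C_1,\mu^jn^{-1/6}\}$ $j$-entries is therefore $O(n^{-m-2})$. So w.h.p.\ this bound holds for all $\src$, $v$ and $j<L$ at once.

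Now let $d(v,\src)>t-L$, and let $v=v_0,v_1,\dots,v_L=x$ be a shortest path to a report. We count the possibilities for $v_1$. If the whole path lies in $T$, then $v_1$ is the parent of $v$. Otherwise the path would descend throughout, giving $d(x,\src)>t$. If the path does not lie in $T$, its last edge outside $T$ is a $j$-entry $(v_j,v_{j+1})$, and there are two cases.
\begin{itemize}
\item Suppose that $\mu^j\le n^{1/6}$. There are at most $C_1t$ such entries. Since $v_1$ is closer to $v_{j+1}$ than $v$ is, $E_3$ leaves at most six choices of $v_1$ for each entry.
\item Suppose that $\mu^j>n^{1/6}$. Then $x$ lies in the union of the balls $B(u',L-j-1)$ over all such entries $(u,u')$. This union is determined by $g$, $\src$ and $v$, and has size $\lesssim\mu^Ln^{-1/6}$. The expected number of reports in it is $\lesssim n^{\epsilon-1/6}\le n^{-1/12}$. So w.h.p.\ it contains at most $12$ reports, for every $v$. By $E_3$, each report leaves at most six choices of $v_1$.
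\end{itemize}
In total there are $O(t)=o(\log n)$ choices. This is less than $\Delta$, so $\Cert(v,L)$ rejects.

\medskip
\emph{Induction on $k$.} Let $k>L$. If $\Cert(v,k)$ accepts, then $v$ has $Y>6m$ neighbors within distance $t-k+1$ of $\src$. By \eqref{eq:back}, one of them is farther from $\src$ than $v$ is. Hence $d(v,\src)\le t-k$, which proves (i).

If $v$ is infected by time $t-k$, then by $E_1$ and $E_4$ at least a fraction $q/8$ of its neighbors are infected by time $t-k+1$. The number of accepting recursive runs therefore has mean $\nu\ge bq/16\ge2Y$. Its variance is at most $\nu$, because neighbors are sampled without replacement. By Chebyshev's inequality it is below $Y$ with probability at most $4/\nu\le1/2$, which proves (ii).
\end{proof}

\section{Proof of Lemmas \ref{lem:levels}, \ref{lem:fresh} and \ref{lem:hazard}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:levels}]
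Let $R_j=n-n_0-\dots-n_j$. Given the earlier levels, $n_j$ is binomial with parameters $R_{j-1}$ and $1-(1-p)^{n_{j-1}}$. As long as the earlier size bounds hold, its mean is $\nu_j=(1-O(n^{-1/3}))\mu n_{j-1}\ge\mu^j/3$. By the Chernoff bound, $|n_j-\nu_j|\le\sqrt{\nu_j\log n}$ except with probability $2n^{-1/3}$. Since $\mu\ge100\log n$, the relative errors sum to less than $1/5$. This gives the size bounds by induction.

It also gives $R_j=R_{j-1}(1-p)^{n_{j-1}}+O(\sqrt{\mu^j\log n})$, and hence $R_j=n\bar\pi_{j+1}(n_0,\dots,n_{t+1})+O(\sqrt{\mu^j\log n})$. Taking differences proves $E_5$.

Given levels satisfying $E_5$, the sum in $E_6$ has mean at most $2m(t+1)K$. Some source reports with probability at most $m\theta=o(1)$. Markov's inequality now proves $E_6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fresh}]
We may assume that $|\obs|\le K\log^2n$, so that $o(N)$ nodes are seen. Exchanging two untouched nodes in $(g,\src)$ preserves the prior, all answers, $|\cB|$ and $E_5$. It also preserves the likelihood of $\obs$, provided that $\obs\subseteq\cB$ still holds.

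The unseen nodes are therefore exchangeable given $\cF$. There are at least $n/2$ of them, which gives the bound for $u\notin\obs$. For $u\in\obs$ and an unseen node $z$, the exchange gives
\[
\Pr(E_5,\ \lambda(u)=j,\ z\in\cB\mid\cF)=\Pr(E_5,\ \lambda(z)=j\mid\cF).
\]
Sum over $z$. On $E_5$ at least $N/4$ unseen nodes are infected, so $\Pr(E_5,\lambda(u)=j\mid\cF)\le8m\mu^j/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hazard}]
Given the levels, $\obs$ is independent of the graph and the parents. For an infected non-source $z$, let its \emph{block} consist of its set $D$ of neighbors on the previous level and its parent in $D$. A block has probability proportional to $(p/(1-p))^{|D|}/|D|$. The blocks are independent of each other and of the remaining pairs. Each remaining pair is either excluded by the levels or present independently with probability $p$.

The conditioning fixes the status of every pair that meets an opened node. It therefore preserves independence. It also leaves the block of an unopened node symmetric in the unopened nodes of the previous level. So a given unopened node of level $j$ is its parent with probability at most $4\mu^{-j}$, and $uv$ is a tree edge with probability at most $4\sqrt\mu\,\psi(u)\psi(v)$.

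Two different tree edges belong to different blocks, which gives the product bound. Deleting a non-parent from $D$ multiplies the probability of a block by at least $(1-p)/p$, which gives the bound $p$.
\end{proof}

\section{Proof of Lemma \ref{lem:post}}\label{app:post}

We cut the cluster off from the sources, reconnect its reports in many other ways, and compare posterior probabilities.

The \emph{top} of a cluster is its node of smallest level. If no source is seen, the top has a parent and the edge between them is not in $F$. So both are unopened. If $v$ has level $j$ and its top has level $i$, the top is one of $\lesssim\mu^{j-i}$ nodes within $F$-distance $j-i$ of $v$. By summing over $i$ and these nodes, it suffices to prove both bounds after adding to $\cE$ the requirement that $v$ is the top of $\cC$. We do so from now on.

\subsection{An exact formula for the posterior}

Let $X_i$ be the number of unopened nodes of level $i$, and write $\pi_i=\pi_i(X)$. Give every unopened node $z$ a label $\xi(z)$, as follows. If $\lambda(z)\in\{0,t+1\}$, or if $z$ has an unopened neighbor of level $\lambda(z)-1$, put $\xi(z)=\lambda(z)$. Otherwise draw $\xi(z)$ independently from $\pi$ conditioned to exceed $\lambda(z)$.

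When no source is seen, every top has its level as its label, and every node $u$ satisfies
\begin{equation}\label{eq:min}
\lambda(u)=\min\Bigl\{t+1,\ \min_{z\text{ unopened}}\bigl(\xi(z)+d_F(z,u)\bigr)\Bigr\}.
\end{equation}
Indeed, the left side is at most the right side because $\xi\ge\lambda$. For equality at an infected node $u$, follow a shortest path from $u$ toward $\src$ for as long as its edges lie in $F$.

Conversely, fix a labeling $\xi$ with exactly $m$ zeros, all at unseen nodes. Define $\lambda$ by \eqref{eq:min}, and define $X$ from $\lambda$. Condition on $\src=\xi^{-1}(0)$ and on the pairs meeting opened nodes, but not yet on $\obs$. The labeling $\xi$ arises exactly when every unopened non-source $z$ satisfies these conditions:
\begin{itemize}
\item it has no edge to an unopened node of level at most $\lambda(z)-2$;
\item if $\lambda(z)\le t$, it has an edge to an unopened node of level $\lambda(z)-1$ precisely when $\xi(z)=\lambda(z)$;
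\item its extra draw, if there is one, gives $\xi(z)$.
\end{itemize}
For sufficiency, note that under these conditions no edge skips a level, and each node of level $1,\dots,t$ has a neighbor on the previous level. So $\lambda$ is the true level function. The conditions for different $z$ involve disjoint sets of pairs, and those for $z$ have probability $\pi_{\xi(z)}$.

Let $\zeta$ be the restriction of $\xi$ to the seen unopened nodes. By \eqref{eq:min}, it determines the levels of all seen nodes. Together with $X$, it determines $|\cB|$ and the number $Z_i$ of unseen nodes of level $i$. Multiply by the likelihood of $\obs$ and sum over the arrangements of labels on the unseen nodes. This gives
\begin{equation}\label{eq:post}
\Pr(\text{no source seen},\,\zeta,\,X\mid\cF)=\kappa_{\cF}\,G(\zeta,X)\prod_z\pi_{\zeta(z)},
\end{equation}
where $\kappa_{\cF}$ does not depend on $(\zeta,X)$, and
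\[
G(\zeta,X)=\mathbf 1\{\obs\subseteq\cB\}\,(1-\theta)^{|\cB|}\prod_{i=1}^{t+1}\frac{(n\pi_i)^{Z_i}}{Z_i!}.
\]
We could insert the factors $n$ because $\sum_{i\ge1}Z_i$ is fixed. Write $\omega(\zeta,X)$ for the probability in \eqref{eq:post}.

\subsection{Changes of small weight}

Put $W'=n^{3\delta}W$ and $\ell=4n^{3\delta}w$. By \eqref{eq:wW}, $\ell W'\lesssim n^{-4\delta}$. Let $(\zeta,X)$ be a pair that occurs on $\cE$. Let $\zeta'$ be another labeling, with values in $\{1,\dots,t+1\}$, under which all reports are infected. Suppose that the old and new weights of the seen nodes whose level changes add up to at most $\ell$. We claim that
\begin{equation}\label{eq:stable}
G(\zeta',X)\ge\tfrac12\,G(\zeta,X).
\end{equation}

On $\cE$, each level $i\le t$ has at most $W'\mu^{i/2}$ seen nodes. So $X_i$ and $Z_i$ are within $W'\mu^{i/2}$ of $n_i$. The function $x\mapsto n(1-p)^x$ is $2\mu$-Lipschitz for $x\ge0$. Together with $E_5$, this gives
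\begin{equation}\label{eq:close}
|n\pi_i-n_i|+|n\pi_i-Z_i|\lesssim W'\mu^{i/2}\qquad(1\le i\le t).
\end{equation}
In particular,
\begin{equation}\label{eq:pi}
\mu^i/3\le n\pi_i\le3m\mu^i\qquad\text{whenever $i\le t$ and }\mu^{-i/2}\le\ell .
\end{equation}
For the last level, $\pi_{t+1}=1-o(1)$. Since $\sum_i\pi_i=1$ and fewer than $N$ nodes are seen, summing \eqref{eq:close} gives
\[
|n\pi_{t+1}-Z_{t+1}|\lesssim W'N\le nW'\mu^{-t/2},
\]
where the last step uses $N^{3/2}\le n$.

Let $i^*=\min\{i,t\}$. A seen node that enters or leaves level $i$ has old or new weight at least $\mu^{-i^*/2}$. With $X$ fixed, $Z_i$ therefore changes by at most $\ell\mu^{i^*/2}$, and it changes only if $\mu^{-i^*/2}\le\ell$. For such $i$, the estimates above show that every integer $y$ between the old and new values of $Z_i$ satisfies
\[
\Bigl|\frac{y}{n\pi_i}-1\Bigr|\lesssim W'\mu^{-i^*/2}\le\ell W'.
\]
In particular the new $Z_i$ is positive. Each unit change of $Z_i$ multiplies $G$ by a factor $(y/(n\pi_i))^{\pm1}$. The logarithm of the product over $i$ in $G$ thus changes by
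\[
\lesssim\sum_i\ell\mu^{i^*/2}\cdot W'\mu^{-i^*/2}\lesssim\ell W'.
\]
Finally, $|\cB|$ changes by at most $\ell\sqrt N$, and $\theta\ell\sqrt N=\ell K/\sqrt N\lesssim\ell W$ by \eqref{eq:wW}. This proves \eqref{eq:stable}.

\subsection{Many ways to reconnect the reports}

Let $c$ and $\rho$ be as in (ii). For a seen unopened node $z$ with $d_F(c,z)<t-\rho$, put $j_z=t-\rho-d_F(c,z)\ge1$. Giving $z$ the label $j_z$ infects every node within $F$-distance $\rho$ of $c$. Define the \emph{load} of $z$ by
\[
\Lambda(z)=\sum_{u:\ j_z+d_F(z,u)\le t}\mu^{-(j_z+d_F(z,u))/2}.
\]
We construct a set $\mathcal A$ of such nodes, depending only on $\cF$, $c$ and $\rho$, such that
\begin{equation}\label{eq:family}
\Lambda(z)\le n^{3\delta}w\ \text{ for all }z\in\mathcal A,\qquad\sum_{z\in\mathcal A}\mu^{j_z}\gtrsim\mu^{t-\rho}.
\end{equation}

Fix a graph $\tilde g$ that satisfies $E_1$--$E_3$ and agrees with the transcript. Let $r_0$ be the least integer with $\mu^{r_0}\ge n^\delta Q$. Since $\mu^{\rho+r_0}\lesssim n^{4\delta}w^2N$, we have $\rho+r_0<t$.

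Walk from $c$ in $\tilde g$ for $r_0$ steps, each time moving to a uniformly random neighbor that is farther from $c$. By $E_1$ and $E_3$, each step has at least $\mu/3$ choices, and a node at distance $r$ is reached by at most $6^r$ such walks. It is therefore visited with probability at most $(18/\mu)^r\lesssim\mu^{-r}$. In particular, the last node of the walk is opened with probability $\lesssim Q\mu^{-r_0}\le n^{-\delta}$.

Let $z^*$ be the first unopened node of the walk. It exists with probability $1-o(1)$. It is seen, and the walk up to $z^*$ is a shortest path of $F$.

Let $A_F$ be the adjacency matrix of $F$ on the set $V$ consisting of $c$ and the touched nodes. It is entrywise dominated by a principal submatrix of the adjacency matrix of $\tilde g$. So $E_2$ gives $\|A_F\|\le C\sqrt\mu+p|V|=O(\sqrt\mu)$. The matrix $M=\sum_{r=0}^t\mu^{-r/2}A_F^r$ thus satisfies $\|M\|\lesssim1$. It also satisfies $M(u,u')\ge\mu^{-d_F(u,u')/2}$ whenever $d_F(u,u')\le t$. Counting the load as zero if $z^*$ does not exist, we get
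\[
\E\Lambda(z^*)\lesssim\sum_z\mu^{-d_F(c,z)}\mu^{-j_z/2}(M\mathbf 1)(z)\le\sqrt{\frac{\mu^\rho}{N}}\,(M^2\mathbf 1)(c)\lesssim\sqrt{\frac{\mu^\rho|V|}{N}}\lesssim n^{3\delta/2}w .
\]
Let $\mathcal A$ be the set of possible values of $z^*$ with load at most $n^{3\delta}w$. By Markov's inequality, $z^*\in\mathcal A$ with probability at least $1/2$. Hence $\sum_{z\in\mathcal A}\mu^{-d_F(c,z)}\gtrsim1$, which proves \eqref{eq:family}.

\subsection{The switching}

Fix $X$, and consider the labelings $\zeta$ for which $(\zeta,X)$ occurs on the event in (i) or in (ii). Each has $\zeta(v)=j$. Since $\mu^{-j/2}\le\psi(\cC)\le\ell$, \eqref{eq:pi} gives $\pi_j\lesssim\mu^j/n$.

Let $\zeta^0$ be $\zeta$ with the label of $v$ changed to $t+1$. The map $\zeta\mapsto\zeta^0$ is injective. Every other cluster keeps the label of its top. So by \eqref{eq:min} only nodes of $\cC$ change level, and their weights decrease. There are two types of labeling.

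\medskip
\emph{Type 1: all reports are infected under $\zeta^0$.} This is always the case in (i). By \eqref{eq:post} and \eqref{eq:stable},
\[
\omega(\zeta,X)\le\frac{2\pi_j}{\pi_{t+1}}\,\omega(\zeta^0,X).
\]
Summing over $\zeta$ and $X$ shows that this type has total probability $\lesssim\mu^j/n$. This proves (i). It is also within the bound claimed in (ii), since $\mu^t\le n$.

\medskip
\emph{Type 2: some report is not infected under $\zeta^0$.} That report lies in $\cC$, and so within $F$-distance $\rho$ of $c$. Hence $\zeta^0(z)>j_z$ for all $z\in\mathcal A$.

For $z\in\mathcal A$, let $\zeta^z$ be $\zeta^0$ with the label of $z$ lowered to $j_z$. All reports are infected under $\zeta^z$. Compared with $\zeta$, a node whose level rises lies in $\cC$, and a node whose level falls has as its new weight a term of $\Lambda(z)$. The old and new weights of these nodes add up to at most $2\psi(\cC)+2\Lambda(z)\le\ell$. So \eqref{eq:post} and \eqref{eq:stable} give
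\[
\pi_{j_z}\,\omega(\zeta,X)\le\frac{2\pi_j}{\pi_{t+1}}\,\pi_{\zeta^0(z)}\,\omega(\zeta^z,X).
\]

The labeling $\zeta^z$ determines $z$, as the only member $z'$ of $\mathcal A$ whose label is at most $j_{z'}$. Together with the value $\zeta^0(z)$, it determines $\zeta$. Summing over $\zeta$ and $z$, and using $\sum_i\pi_i=1$, we obtain
\[
\Bigl(\sum_{z\in\mathcal A}\pi_{j_z}\Bigr)\sum_{\zeta\text{ of type 2}}\omega(\zeta,X)\le\frac{2\pi_j}{\pi_{t+1}}\sum_{\text{all }\zeta'}\omega(\zeta',X).
\]
For $z\in\mathcal A$ we have $\mu^{-j_z/2}\le\Lambda(z)\le\ell$. So \eqref{eq:pi} and \eqref{eq:family} give $\sum_{z\in\mathcal A}\pi_{j_z}\gtrsim\mu^{t-\rho}/n$. Dividing by this sum and then summing over $X$ shows that type 2 has total probability $\lesssim\mu^{j+\rho-t}$. This proves (ii). \qed

\end{document}
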